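# INSTANCE-OPTIMAL QUERY COMPLEXITY FOR SMOOTH BELLMAN FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy-regularized planning leads to smooth Bellman equations, which can be solved at one state with $\varepsilon^{-2-o(1)}$ simulator queries. We determine the cost of individual problems and find that it equals the cost of evaluating the optimal policy when that policy is supplied for free. For deterministic search trees, we characterize the local minimax query complexity up to a constant factor, at every small accuracy and on every instance whose backup derivatives are bounded away from zero. This includes all fixed-temperature entropy backups. The complexity is governed by the number of distinct nodes visited by rollouts of the optimal policy. It is always subquadratic: with $K$ actions and contraction factor $\alpha$, the exact worst-case exponent is $2\log K/\log(K/\alpha^2)$. For unknown stochastic transitions on a countable state space, we identify and attain the exact leading constant. For entropy backups with discount $\beta$ and rewards bounded by $R$, this constant is at most $14R^2(1-\beta)^{-3}$, whatever the temperature and the numbers of states and actions.

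## 1 INTRODUCTION

A planner with a simulator faces two difficulties: it does not know the optimal policy, and it does not know that policy's value. Under the hard maximum, the first can be very expensive. With $K$ actions and discount $\beta$, even deterministic problems require order $\varepsilon^{-\log K/\log(1/\beta)}$ queries in the worst case (Kearns et al., 1999). Smooth backups reduce this cost. SmoothCruiser needs $\widetilde O(\varepsilon^{-4})$ queries (Grill et al., 2019), and Anonymous (2026) obtains $\varepsilon^{-2-o(1)}$ for all smooth signed contractions.

The lower bound matching the exponent two comes from a single Bernoulli mean. It says nothing about deterministic simulators, such as those for board games or text generation. Nor does it explain the constants in the upper bounds, which grow at least exponentially with the effective horizon. The price of not knowing the optimal policy has therefore remained undetermined.

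We show that this price is a constant factor on deterministic trees, and a lower-order term for discrete stochastic transitions. On a deterministic tree, let $\Gamma(x)$ be, up to constants, the expected number of distinct nodes in $x$ discounted rollouts of the optimal policy. The optimal tradeoff is

$$\text{queries}\asymp\Gamma(x),\qquad \text{root mean squared error}\asymp\sqrt{\Gamma(x)}/x .$$

The worst-case exponent $p$ consequently satisfies

$$\frac1p=\frac12+\frac{\log(1/\alpha)}{\log K},\tag{1}$$

where $\alpha$ is the contraction factor. This is strictly smaller than both the Monte Carlo exponent and the exponent of full lookahead. For $K=2$ and $\alpha=0.9$, those exponents are $2$ and $6.58$, whereas $p\approx1.53$.

| Method | Setting | Accuracy cost | Optimality |
|---|---|---|---|
| Grill et al. (2019) | Smooth regularized backups | $\widetilde O(\varepsilon^{-4})$ | — |
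| Dam (2026) | Second-order smoothing | $\widetilde O(\varepsilon^{-3})$ | — |
| Anonymous (2026) | Smooth signed contraction | $\varepsilon^{-2-o(1)}$ | Worst-case stochastic exponent |
| Full lookahead | Deterministic tree | $O(\varepsilon^{-\log K/\log(1/\alpha)})$ | Among deterministic algorithms |
| Theorem 1 | Deterministic tree | $\Theta(N_M(\varepsilon))$, at most $O(\varepsilon^{-p})$ | Each nondegenerate instance, up to a constant |
| Theorem 3 | Countable stochastic model | $(\Sigma_M^2+o(1))\varepsilon^{-2}$ | Each instance, including the constant |

Table 1: Guarantees for the value of one state. Our bounds concern expected queries and RMS error; Section 5.3 gives deterministic budgets. Instance optimality is meant in the local minimax sense.

**Contributions.** First, we give an algorithm for deterministic trees and a matching lower bound around each nondegenerate instance. We also obtain the exact minimax rate (1) for the whole smooth class. Second, we find the exact leading constant for unknown discrete transitions. Under bounded branching, entropy-regularized planning costs at most $14R^2(1-\beta)^{-3}\varepsilon^{-2}+O(\varepsilon^{-2+c})$ queries. Third, we show that bounded branching is needed for this uniform bound: without it, the worst-case leading constant is exponential in the horizon.

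## 2 RELATED WORK

Correcting a coarse action-value estimate with the backup's derivative is due to Grill et al. (2019). We take the signed smooth model and the use of a fixed-accuracy anchor from Anonymous (2026). Beck et al. (2023) and Meunier et al. (2025) give polynomial multilevel bounds for hard and soft Bellman equations. None of these bounds adapts to the instance or falls below $\varepsilon^{-2}$.

Instance-dependent bounds for the hard maximum are central to optimistic planning (Hren & Munos, 2008; Grill et al., 2016), where complexity is measured by counting near-optimal nodes. Xiao et al. (2019) derive the optimal allocation for a one-step softmax problem. Khamaru et al. (2021) and Liu (2026) give sharp guarantees for finite tabular models. Our models may have infinitely many relevant states.

The additional $1/2$ in (1) is familiar from randomized integration, which is a linear problem (Bakhvalov, 1959). The closest nonlinear result we know is that of Chen et al. (2026), who beat the Monte Carlo rate for the tree recursions of spin systems. Their estimator owes its unbiasedness to the law of total probability for a Gibbs measure, which has no counterpart for a general backup.

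We also use randomized telescoping (Rhee & Glynn, 2015; Blanchet & Glynn, 2015), which Syed & Wang (2023) apply at fixed nesting depth, and the idea of representing a nonlinear equation by a branching process (Henry-Labordère et al., 2014). Section 6 combines a doubly robust estimator (Kallus & Uehara, 2022) with Neyman allocation.

## 3 PROBLEM, PLANNING INTERPRETATION, AND MAIN RESULTS

### 3.1 ORACLE MODEL AND SMOOTHNESS

There are $K\ge2$ actions. A query at $(s,a)$ returns a fresh pair $(r,S')$ with $|r|\le R$. All kernels and backups are measurable. Write $\|\cdot\|$ for the maximum norm, and let $\ell_z(y)=F_s(z)+\nabla F_s(z)\cdot(y-z)$ be the tangent of the known backup $F_s:\mathbb R^K\to\mathbb R$. We assume

$$F_s(0)=0,\qquad\|\nabla F_s\|_1\le G,\qquad|F_s(y)-\ell_z(y)|\le\tfrac L2\|y-z\|^2,\tag{2}$$

with $0<\beta<1$ and $\alpha:=\beta G<1$. The bounded solution of

$$V^\star(s)=F_s(Q^\star_s),\qquad Q^\star(s,a)=\mathbb E[r+\beta V^\star(S')\mid s,a]$$

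satisfies $|Q^\star|\le B_Q:=R/(1-\alpha)$ and $|V^\star|\le B_V:=GB_Q$. The target is $V^\star(s_0)$ at a given root, and *cost* means expected number of queries. Positive constants $c,C$ may change from line to line. They depend only on $(\beta,G,L,K,R)$ and on any further parameter named in the statement being proved.

We use two facts from Anonymous (2026), whose short proofs are recalled in Appendix A. The first is

$$\|\nabla F_s(y)-\nabla F_s(z)\|_1\le3L\|y-z\|.\tag{3}$$

The second is that, for each $h>0$, sparse sampling gives a routine $W_h(s)\in[-B_V,B_V]$ with RMS error at most $h$. Its query count is bounded uniformly over states and models.

### 3.2 REGULARIZED PLANNING AND INSTANCE COMPLEXITY

The main example is the entropy backup $F_\tau(q)=\tau\log(K^{-1}\sum_ae^{q_a/\tau})$, for which $G=1$ and $L=1/\tau$. Its gradient at $Q_s^\star$ is the optimal regularized policy.

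**Deterministic trees.** In a *tree model*, states are finite action sequences, and a query at $(s,a)$ returns a fixed unknown reward $r(s,a)$ and the child $sa$. Every deterministic simulator unfolds into such a model. Define

$$\gamma(s,a)=\beta|\partial_aF_s(Q^\star_s)|,\qquad w(s_0)=1,\qquad w(sa)=w(s)\gamma(s,a),$$

and the *profile*

$$\Gamma(x)=\sum_s\min\{1,xw(s)\}.\tag{4}$$

For entropy backups, $w(s)$ is the probability that an optimal rollout reaches $s$ when it is stopped with probability $1-\beta$ at each step. Thus $\Gamma(x)$ is comparable to the expected number of distinct nodes in $x$ rollouts.

The function $\Gamma(x)/x^2$ decreases continuously from infinity to zero. Define $x_\varepsilon$ and the complexity of the model $M$ by

$$\Gamma(x_\varepsilon)/x_\varepsilon^2=\varepsilon^2,\qquad N_M(\varepsilon)=\Gamma(x_\varepsilon).\tag{5}$$

We call $M$ *$\kappa$-nondegenerate* if $\gamma(s,a)\ge\kappa>0$ everywhere. Every entropy model is nondegenerate with $\kappa=\beta e^{-2B_Q/\tau}/K$. So is every turn-based game that mixes the backups $F_\tau(q)$ and $-F_\tau(-q)$. Chance moves with $B$ listed outcomes and known probabilities also fit the tree model: absorb the averaging into a backup with $KB$ arguments.

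**Discrete stochastic models.** A *discrete model* has a countable state space and an unknown kernel $P$. The planner can recognize a state it has seen before. Put

$$T(s,s')=\beta\sum_a\partial_aF_s(Q^\star_s)P(s'\mid s,a),\qquad \nu=\sum_{j\ge0}\delta_{s_0}T^j,\qquad\omega(s,a)=\nu(s)\,\partial_aF_s(Q^\star_s).$$

The rows of $T$ have $\ell_1$-norm at most $\alpha$, so the series converges. Define

$$\sigma(s,a)^2=\operatorname{Var}(r+\beta V^\star(S')\mid s,a),\qquad\Sigma_M=\sum_{s,a}|\omega(s,a)|\,\sigma(s,a).\tag{6}$$

**Comparison with policy evaluation.** Replacing each backup by its tangent at $Q_s^\star$ changes neither $N_M$ nor $\Sigma_M$; the resulting bounded offsets can be absorbed into the rewards. For entropy backups, this tangent problem is the evaluation of the optimal policy, given in advance. The theorems below therefore assign the same complexity to planning and to evaluation.

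### 3.3 MAIN GUARANTEES

**Theorem 1.** *Let $M$ be a $\kappa$-nondegenerate tree model.*

*(a) One algorithm, given only the backups, the structural parameters, $\kappa$, and $\varepsilon\in(0,1]$, returns an unbiased estimate with RMS error at most $\varepsilon$ at cost at most $CN_M(\varepsilon)$.*

*(b) For each $\varepsilon\le c$, there is a finite family of $\kappa/2$-nondegenerate tree models that contains $M$, has the same backups, and has all node weights within a factor two of those of $M$. Any algorithm with RMS error at most $\varepsilon$ throughout this family costs at least $cN_M(\varepsilon)$ on some member.*

Every member $M'$ has $N_{M'}(\varepsilon)\asymp N_M(\varepsilon)$, so (a) is optimal on the family, even against algorithms that are told $M$.

**Corollary 2.** *Fix $d\in(0,1)$. Tree models with $\sum_a\gamma(s,a)^d\le1$ at every node can be solved at cost $O(\varepsilon^{-2d/(2-d)})$, without assuming nondegeneracy. If equality holds at every node of a nondegenerate model, then $N_M(\varepsilon)\asymp\varepsilon^{-2d/(2-d)}$. The minimax cost over all tree models is*

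$$\Theta(\varepsilon^{-p}),\qquad p=\frac{2\log K}{\log(K/\alpha^2)}<2.$$

*The same minimax rate holds for entropy backups at any fixed temperature.*

For example, suppose the rewards of an entropy model depend only on the action. The optimal policy $\pi$ is then the same at all nodes, and $d$ solves $\sum_a(\beta\pi_a)^d=1$. The exponent is given by (1), with $\log K$ replaced by the Rényi entropy of $\pi$ of order $d$.

For a discrete model $M$, let $\mathcal B_\varepsilon(M)$ consist of the models with the same backups whose observation laws have densities in $[1-\sqrt\varepsilon,1+\sqrt\varepsilon]$ relative to those of $M$.

**Theorem 3.** *(a) One algorithm has RMS error at most $\varepsilon$ on every discrete model. For each $M$, its cost is at most $(\Sigma_M^2+o(1))\varepsilon^{-2}$ as $\varepsilon\to0$, uniformly on $\mathcal B_\varepsilon(M)$. If each state-action pair has at most $B$ successors, its cost on $M$ is at most*

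$$\Sigma_M^2\,\varepsilon^{-2}+C\varepsilon^{-2+c}\qquad(0<\varepsilon\le1).$$

*(b) Any algorithm with RMS error at most $\varepsilon$ throughout $\mathcal B_\varepsilon(M)$ costs at least $(\Sigma_M^2-o(1))\varepsilon^{-2}$ on some member.*

*(c) For entropy backups, $\Sigma_M^2\le14R^2(1-\beta)^{-3}$. For $\beta\ge1/2$, this bound is attained up to an absolute constant.*

## 4 UNBIASED DERIVATIVE CORRECTIONS

Independent errors at the leaves of a search tree partly cancel at the root, whereas biases accumulate. Both of our algorithms rely on this cancellation, so we begin by removing the bias of a nonlinear backup.

### 4.1 SAMPLING THE TAYLOR REMAINDER

If each coordinate of a random vector has mean squared error at most $v$ about $q$, then the coordinatewise median $z$ of five independent copies satisfies

$$\mathbb E\|z-q\|^4\le21Kv^2.\tag{7}$$

Suppose we can sample a vector $Y$ with mean $q$ and coordinate variances at most $v$. Fix a point $z_0=z$. For $j\ge1$, let $z_j$ be the coordinatewise median of five means of $2^j$ copies of $Y$. Let $\overline Y_j$ be the mean of $2^j$ further copies. Draw $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$, generate only the variables needed at that level, and return

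$$D(z)=\frac{\ell_{z_J}(\overline Y_J)-\ell_{z_{J-1}}(\overline Y_J)}{2\cdot3^{-J}}.\tag{8}$$

**Lemma 4.** *The sample $D(z)$ uses at most $36$ copies of $Y$ in expectation, and*

$$\mathbb ED(z)=F_s(q)-\ell_z(q),\qquad\mathbb ED(z)^2\le C_1(\|z-q\|^4+v^2).$$

### 4.2 A BASE SAMPLE OF CONSTANT COST

Fix a small structural constant $h$, and put $W=W_h$ and $\rho=(1-\alpha)/(72K)$. At $(s,a)$, let $\overline W_a$ average $\lceil h^{-2}\rceil$ copies of $r+\beta W(S')$. Using one further transition and one recursive call, set

$$Y_a=\overline W_a+\beta[U(S')-W(S')].\tag{9}$$

The routine $U(s)$ has three steps, each using fresh randomness.

1. Let $z$ be the coordinatewise median of five copies of $(\overline W_a)_a$, and put $g=\nabla F_s(z)$.
2. With probability $\beta|g_a|$, select action $a$ and set $X=\beta^{-1}\operatorname{sgn}(g_a)(Y_a-z_a)$. If no action is selected, set $X=0$.
3. With probability $\rho$, set $X'=D(z)/\rho$, using copies of the vector (9). Otherwise set $X'=0$. Return $F_s(z)+X+X'$.

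**Proposition 5.** *On any measurable state space, $\mathbb EU(s)=V^\star(s)$. Both $\mathbb EU(s)^2$ and the cost of $U(s)$ are at most a structural constant $C_0$.*

Averaging copies of $U$ already gives cost $O(\varepsilon^{-2})$, without the subpolynomial overhead in Anonymous (2026). Here this serves only as the base case for the two main algorithms.

## 5 ALLOCATION ON DETERMINISTIC TREES

### 5.1 A ROUTINE THAT DIVIDES ITS BUDGET

The routine below receives a budget $x$, to be read as a number of optimal rollouts passing through $s$. It divides this budget among the children according to an estimated gradient. Estimating the gradient and removing the bias use only the smaller budget $x^{3/4}$. The cutoff $x_0\ge\alpha^{-4}$ is fixed in Appendix B.1.

> **Routine $Z(s,x)$.**
>
> **if** $x\le x_0$: draw $\Pi\sim\mathrm{Poisson}(x)$ and **return** $x^{-1}\sum_{i=1}^{\Pi}U_i(s)$.
>
> Query all actions at $s$. Let $Y$ denote a fresh copy of $(r(s,a)+\beta Z(sa,x^{3/4}))_a$.
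>
> Let $z$ be the coordinatewise median of five copies of $Y$.
>
> Set $x_a=\beta|\partial_aF_s(z)|\,x$.
>
> For each $a$ with $x_a>0$, set $\widehat q_a=r(s,a)+\beta Z(sa,x_a)$. Set the other coordinates to zero.
>
> **return** $\ell_z(\widehat q)+D(z)$, with $D$ built from fresh copies of $Y$.

Every recursive budget is at most $\alpha x$, so the recursion reaches the cutoff after boundedly many levels.

### 5.2 ONE RECURSION FOR COST AND VARIANCE

By induction and Lemma 4, the output has conditional mean $V^\star(s)$ given $z$. Let $\mathsf C(s,x)$ be its cost and let $\mathsf V(s,x)=x^2\operatorname{Var}Z(s,x)$, both taken to be zero at $x=0$. Let $v=\max_a\operatorname{Var}Z(sa,x^{3/4})$. Conditional independence given $z$, together with (7) and Lemma 4, shows that for $x>x_0$,

$$\begin{aligned}\mathsf V(s,x)&\le\mathbb E\sum_a\mathsf V(sa,x_a)+C_2x^2v^2,\\ \mathsf C(s,x)&\le\mathbb E\sum_a\mathsf C(sa,x_a)+K+41\sum_a\mathsf C(sa,x^{3/4}),\end{aligned}\tag{10}$$

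where $C_2=(21K+1)C_1$. The first line uses the fact that $Z(sa,x_a)$ enters the output with coefficient $\pm x_a/x$.

Let $\Gamma_s$ be the profile of the subtree rooted at $s$, with its root weight reset to one. It obeys almost the same recursion:

$$\Gamma_s(x)=\min\{1,x\}+\sum_a\Gamma_{sa}(\gamma(s,a)x).\tag{11}$$

Losing a constant factor at each level would change the exponent. We show that the loss at budget $x$ is only $1+O(x^{-c})$. Budgets decrease geometrically along each path, so the product of these losses is bounded.

**Proposition 6.** *On a $\kappa$-nondegenerate tree, $\mathsf C(s,x)+\mathsf V(s,x)\le C\,\Gamma_s(x)$. On any tree with $\sum_a\gamma(s,a)^d\le1$ at all nodes, $\mathsf C(s,x)+\mathsf V(s,x)\le Cx^d$.*

### 5.3 CHOOSING THE BUDGET, AND CONFIDENCE

The profile is unknown, but a deterministic lookahead approximates $\Gamma(x)$ within a constant factor using $O(\Gamma(x))$ queries. Doubling $x$ until the variance bound falls below $\varepsilon^2$ proves Theorem 1(a). Appendix B.3 gives the details.

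For a deterministic budget, use accuracy $\varepsilon/3$ and stop each run at eight times its known cost bound. A run is stopped or errs by more than $\varepsilon$ with probability at most $1/8+1/9<1/4$. The median of $O(1+\log(1/\delta))$ runs then has error at most $\varepsilon$ with probability at least $1-\delta$.

## 6 ALLOCATION FOR UNKNOWN DISCRETE TRANSITIONS

The constant $C_0$ is large. We keep it out of the leading term by calling $U$ only in a short pilot phase and on transitions that leave a finite explored set. For a parameter $n\ge1$, put $k=\lceil n^{1/40}\rceil$, $m=\lceil n^{3/4}\rceil$, and $\lambda=n^{-1/16}$.

1. **Explore.** Run $k$ trajectories of length $k$ from $s_0$ with uniformly random actions. Let $A$ be the set of visited states.
2. **Estimate values.** For $s\in A$ and each $a$, let $z_{s,a}$ be the median of five means of $m$ copies of $r+\beta U(S')$, clipped to $[-B_Q,B_Q]$. Put $\widetilde V(s)=F_s(z_s)$ on $A$ and $\widetilde V=0$ elsewhere.
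3. **Estimate weights.** From $m$ fresh transitions per pair, form the empirical kernel $\widehat P$ and the empirical version $\widehat\chi$ of
$$\chi(s,a)=\operatorname{sd}(r+\beta\widetilde V(S')\mid s,a)+\sqrt{C_0P(A^c\mid s,a)}.$$
Define $\widehat T,\widehat\nu,\widehat\omega$ as in Section 3.2 from $z$ and $\widehat P$, setting $\widehat T$ to zero outside $A\times A$.
4. **Allocate.** Put $b_{s,a}=|\widehat\omega(s,a)|(\widehat\chi(s,a)+\lambda)$ and $\widehat\Sigma=\sum b_{s,a}$. Whenever $b_{s,a}>0$, let $\overline Y_{s,a}$ average $\lceil n\widehat\Sigma b_{s,a}\rceil$ fresh copies of
$$r+\beta\widetilde V(S')+\beta U(S')\mathbf 1\{S'\notin A\}.$$

The output is

$$\widehat V=\widetilde V(s_0)+\sum_{s,a}\widehat\omega(s,a)(\overline Y_{s,a}-z_{s,a}).\tag{12}$$

Its bias is quadratic in the pilot errors. The weighted probability of leaving $A$ tends to zero, and with it the contribution of $U$ to the leading variance and cost. Appendix D proves Theorem 3.

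## 7 LIMITS AND OPEN QUESTIONS

The convergence in Theorem 3(a) cannot be uniform over all discrete models.

**Proposition 7.** *Take entropy backups with $K=2$, $R=1$, $\tau\le1/8$, and $\beta\ge1/2$. For small $\varepsilon$, the minimax cost over all discrete models is at least $c\,2^{1/(1-\beta)}\varepsilon^{-2}$, where $c>0$ is absolute.*

The constants in Theorem 1, and the lower-order term in Theorem 3, can be very large. We make no claim of practical efficiency. Theorem 1 also assumes that the planner knows the simulator is deterministic.

Three questions remain. When different action sequences reach the same state, the tree upper bound still holds, but sharing computation may improve it. When derivatives vanish, Corollary 2 applies, but we have no matching bound for each instance. Finally, we have not determined the optimal dependence on $\delta$ in the subquadratic regime.

## AI USE AND REPRODUCIBILITY STATEMENT

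This manuscript was written by an AI system. It contains no experiments, and its proofs have not been machine-checked. Sections 4–6 specify the algorithms, and Appendices A–D contain the proofs.

# SUPPLEMENTARY MATERIAL

## A UNBIASED SAMPLES

### A.1 PRELIMINARY FACTS

For (3), take any $u$ with $\|u\|=\|y-z\|=t$. Then

$$(\nabla F_s(y)-\nabla F_s(z))\cdot u=(F_s-\ell_z)(y+u)-(F_s-\ell_z)(y)-(F_s-\ell_y)(y+u).$$

By (2), the right side is at most $3Lt^2$. Maximizing over $u$ gives (3).

For $W_h$, use sparse sampling with $m$ transitions per action, terminal value zero, and clipping to $[-B_V,B_V]$. The worst RMS error at depth $j$ satisfies $e_0\le B_V$ and $e_j\le\alpha e_{j-1}+GB_Q\sqrt{K/m}$. A sufficiently large depth and width give error at most $h$.

For (7), a coordinate of the median errs by more than $t$ only if three copies do. This has probability at most $10(v/t^2)^3$. The fourth moment of that coordinate's error is therefore at most $v^2+\int_{\sqrt v}^\infty40v^3t^{-3}\,dt=21v^2$.

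### A.2 PROOF OF LEMMA 4

Let $\Delta_j$ be the numerator of (8) at level $j$. Then

$$\Delta_j=\ell_{z_j}(q)-\ell_{z_{j-1}}(q)+(\nabla F_s(z_j)-\nabla F_s(z_{j-1}))\cdot(\overline Y_j-q).$$

The last factor is centered, independent of $(z_j,z_{j-1})$, and has mean squared norm at most $Kv2^{-j}$. By (7), $\mathbb E\|z_j-q\|^4\le21Kv^24^{-j}$ for $j\ge1$. Hence (2) and (3) give

$$\mathbb E\Delta_j^2\le C4^{-j}(\|z-q\|^4+v^2).$$

The second-moment bound follows from $\sum_j(3/4)^j<\infty$. Also $\sum_j\mathbb E|\Delta_j|<\infty$, so

$$\mathbb ED(z)=\sum_j\mathbb E\Delta_j=\lim_j\mathbb E\ell_{z_j}(q)-\ell_z(q)=F_s(q)-\ell_z(q).$$

Level $J$ uses at most $9\cdot2^J$ copies, a number fixed before they are drawn, and $\mathbb E2^J=4$. $\square$

### A.3 PROOF OF PROPOSITION 5

**Termination.** The recursive calls made by $U(s)$ are determined by the anchor, the random selections, and the observed transitions. They do not depend on values returned by other calls. Their expected number is at most $\alpha+36K\rho=(1+\alpha)/2$. The call tree therefore has expected size at most $2/(1-\alpha)$. For fixed $h$, each vertex and edge of this tree accounts for a bounded number of queries. This proves the cost bound.

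**One step.** Write $q=Q_s^\star$ and take $h\le1$. Suppose the recursive calls are unbiased with variance at most $u$ at every state. Then $\mathbb EY_a=q_a$ and

$$\operatorname{Var}Y_a\le v:=\beta^2u+(B_Q^2+1)h^2.$$

Each $\overline W_a$ has mean squared error at most $(B_Q^2+1)h^2$, so $\mathbb E\|z-q\|^4\le Ch^4$.

Given $z$, the terms $X$ and $X'$ are independent, with means $g\cdot(q-z)$ and $F_s(q)-\ell_z(q)$. The output thus has conditional mean $F_s(q)$. Its variance is at most

$$\alpha\beta^{-2}(v+\mathbb E\|z-q\|^2)+\rho^{-1}C_1(\mathbb E\|z-q\|^4+v^2)\le\alpha u+C_3(h^2+u^2),$$

where $C_3$ does not depend on $h$ or $u$. Set $u=(1-\alpha)/(2C_3)$ and $h=\min\{1,u\}$. The last expression is then at most $u$.

**Passage to the limit.** For the analysis only, let $U^{(j)}$ replace all calls at depth $j$ by their exact values. By induction, $U^{(j)}$ is unbiased with variance at most $u$. The call tree is almost surely finite, so $U^{(j)}\to U$ almost surely under common randomness. Uniform integrability gives $\mathbb EU=V^\star$, and Fatou's lemma gives $\mathbb EU^2\le B_V^2+u$. $\square$

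## B UPPER BOUNDS FOR TREES

### B.1 A PRELIMINARY VARIANCE BOUND

Fix $x_0=\max\{\alpha^{-4},(C_0C_2/(1-\alpha))^2\}$. For $x\le x_0$, the Poisson average is unbiased and satisfies $\mathsf C,\mathsf V\le C_0x$.

We claim that $\mathsf V(s,x)\le C_0x$ for all $x$. Let $x>x_0$, and suppose the claim holds for budgets up to $\alpha x$. Then $v\le C_0x^{-3/4}$. Since $\sum_ax_a\le\alpha x$, (10) gives

$$\mathsf V(s,x)\le\alpha C_0x+C_2C_0^2x^{1/2}\le C_0x.$$

This proves the claim. For $x>x_0$, it follows that

$$\mathbb E\|z-Q_s^\star\|\le Cx^{-3/8},\qquad x^2v^2\le C_0x^{-1/4}\max_a\mathsf V(sa,x^{3/4}).\tag{13}$$

Thus $\Xi=\mathsf C+\mathsf V$ satisfies

$$\Xi(s,x)\le\mathbb E\sum_a\Xi(sa,x_a)+C\Big(1+\sum_a\Xi(sa,x^{3/4})\Big)\qquad(x>x_0).\tag{14}$$

### B.2 COMPARISON WITH THE PROFILE

Directly from (4), $\Gamma_s$ is increasing and

$$\Gamma_s(tx)\le t\,\Gamma_s(x)\qquad(t\ge1).\tag{15}$$

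Let $\mathcal H(x)=\{s:xw(s)\ge1\}$ be the set of *heavy* nodes. For $x\ge1$, it is a finite subtree containing the root. Its *frontier* consists of the children of heavy nodes that are not themselves heavy.

**Lemma 8.** *In a $\kappa$-nondegenerate model with $x\ge1$, frontier nodes have weights in $[\kappa/x,1/x)$. Both $|\mathcal H(x)|$ and the size of the frontier are comparable to $\Gamma(x)$. Moreover,*

$$\Gamma(y)\le C(y/x)^c\,\Gamma(x)\qquad(1\le y\le x).\tag{16}$$

*The same statements hold in every subtree.*

*Proof.* The weight bounds follow from nondegeneracy. The frontier has $(K-1)|\mathcal H(x)|+1$ nodes. Each heavy node contributes one to $\Gamma(x)$, and the entire subtree of a frontier node contributes at most $1/(1-\alpha)$. This proves comparability. All frontier nodes belong to $\mathcal H(x/\kappa)$, so $|\mathcal H(x/\kappa)|\ge2|\mathcal H(x)|$. Iterating gives (16). $\square$

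*Proof of Proposition 6.* Suppose $\Psi(s,x)\ge\min\{1,x\}$ satisfies, for $x>x_0$,

$$\mathbb E\sum_a\Psi(sa,x_a)\le(1+Cx^{-c})\Psi(s,x),\qquad\Psi(sa,x^{3/4})\le Cx^{-c}\Psi(s,x).\tag{17}$$

Let $b_j$ be the larger of one and the supremum of $\Xi/\Psi$ over all states and all $0<x\le x_0\alpha^{-j}$. Then $b_0\le\max\{1,2C_0x_0\}$. Apply (14) and (17) on $(x_0\alpha^{1-j},x_0\alpha^{-j}]$, using $1\le\Psi(sa,x^{3/4})$ to absorb the additive constant. This gives

$$b_j\le b_{j-1}(1+C\alpha^{c(j-1)}).$$

The product converges, so $\Xi\le C\Psi$. It remains to verify (17) for the two choices of $\Psi$. In both cases we use (3) in the form

$$x_a\le(\gamma(s,a)+3L\|z-Q_s^\star\|)\,x.\tag{18}$$

First take $\Psi(s,x)=\Gamma_s(x)$. By (18), (15), and (11),

$$\sum_a\Gamma_{sa}(x_a)\le\big(1+3L\|z-Q_s^\star\|/\kappa\big)\Gamma_s(x).$$

Taking expectations and using (13) proves the first condition. Also $\Gamma_{sa}(y)\le\kappa^{-1}\Gamma_s(y)$ by (15) and (11). The second condition now follows from (16).

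Next take $\Psi(s,x)=x^d$. By (18), subadditivity of $t\mapsto t^d$, Jensen's inequality, and (13),

$$\mathbb E\sum_ax_a^d\le x^d\Big(\sum_a\gamma(s,a)^d+Cx^{-3d/8}\Big).$$

This gives the first condition, and the second is immediate. $\square$

### B.3 PROOF OF THEOREM 1(a)

Define $\theta>0$ by $\kappa^\theta=\alpha$. Given $x\ge1$, label the root with $y(s_0)=x$. Process each node $s$ whose label is at least one as follows.

Put $j=\lfloor\log y(s)/\log(1/\kappa)\rfloor$. Query all actions at $s$ and at its descendants within distance $j$, caching the answers. Backward induction with terminal value zero gives a vector $z$ with

$$\|z-Q_s^\star\|\le B_Q\alpha^{j+1}\le B_Q\,y(s)^{-\theta}.$$

Label the children with $y(sa)=y(s)\max\{\kappa,\beta|\partial_aF_s(z)|\}$.

The multiplier lies in $[\kappa,\alpha]$. By (3), its logarithm differs from $\log\gamma(s,a)$ by at most $3LB_Q\,y(s)^{-\theta}/\kappa$. Along a path, the labels of processed nodes are at least one and decrease by a factor of at most $\alpha$. Hence $\sum y(s)^{-\theta}\le1/(1-\alpha^\theta)$, and there is a constant $\Lambda\ge1$ such that every labeled node satisfies

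$$\Lambda^{-1}\le\frac{y(s)}{xw(s)}\le\Lambda.$$

The processed set therefore contains the root and $\mathcal H(x/\Lambda)$, and is contained in $\mathcal H(\Lambda x)$. By Lemma 8 and (15), its size $\widetilde\Gamma(x)$ is comparable to $\Gamma(x)$. A descendant $t$ queried while processing $s$ has $xw(t)\ge\kappa^jy(s)/\Lambda\ge1/\Lambda$. Thus all queries are made at nodes of $\mathcal H(\Lambda x)$.

By Proposition 6, $\operatorname{Var}Z(s_0,x)\le C'\widetilde\Gamma(x)/x^2$ for a computable constant $C'$. Try $x=1,2,4,\ldots$ until this bound is at most $\varepsilon^2$, and then return $Z(s_0,x)$. The choice of $x$ is deterministic, so the output is unbiased.

We have $x_\varepsilon\ge1$, and (15) gives $\Gamma(tx_\varepsilon)/(tx_\varepsilon)^2\le\varepsilon^2/t$ for $t\ge1$. The final $x$ is therefore at most $Cx_\varepsilon$. With the cache shared across trials, the total cost is at most $K|\mathcal H(\Lambda x)|+C\Gamma(x)\le CN_M(\varepsilon)$. $\square$

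## C LOWER BOUNDS FOR TREES

### C.1 PROOF OF THEOREM 1(b)

Fix $x\ge1$ and number the frontier nodes of $\mathcal H(x)$ as $1,\ldots,m$. With $\kappa^\theta=\alpha$, put

$$\eta=\min\{R,\ \kappa\alpha(1-\alpha^\theta)/(6L)\}.$$

For $u\in[0,1]^m$, define $M_u$ by changing the reward on the edge into frontier node $i$. Subtract $\eta u_i$ if that reward is positive, and add $\eta u_i$ otherwise. All rewards remain in $[-R,R]$. Weights $w$ below refer to $M=M_0$.

**The weights are stable.** Action values change only at heavy nodes. We claim that at a heavy node $s$, the change $\delta Q_s$ satisfies

$$\|\delta Q_s\|\le\eta(\kappa xw(s))^{-\theta}.\tag{19}$$

Induct upward from the frontier. If $sa$ is a frontier node, then $|\delta Q(s,a)|\le\eta$ and $\kappa xw(s)<1$. If $sa$ is heavy, then

$$|\delta Q(s,a)|\le\alpha\|\delta Q_{sa}\|\le\alpha\eta(\kappa^2xw(s))^{-\theta}=\eta(\kappa xw(s))^{-\theta}.$$

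This proves (19).

Along any path, the bounds (19) sum to at most $\eta/[\alpha(1-\alpha^\theta)]$. By (3), the relative change of each derivative at $s$ is at most $3L\|\delta Q_s\|/\kappa$. The absolute relative changes along a path thus sum to at most $1/2$. Consequently, every product of derivatives along a path keeps its sign and changes by a factor in $[1/2,2]$. In particular, $M_u$ has the weights and nondegeneracy asserted in the theorem.

Let $\Phi(u)$ be the root value of $M_u$. It is a finite composition of continuously differentiable maps. By the chain rule, each $\partial_i\Phi$ has constant sign on the cube, and

$$|\partial_i\Phi|\ge b:=\eta\kappa/(2x).\tag{20}$$

**Unread rewards force error.** Draw $u$ uniformly from $\{0,1\}^m$. A query reveals at most one bit. Given the algorithm's transcript and internal randomness, the unread bits remain independent and uniform. For each unread $i$, (20) gives

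$$|\mathbb E[(2u_i-1)\Phi(u)\mid\text{transcript}]|\ge b/2.$$

By Bessel's inequality, the conditional variance of $\Phi$ is at least $b^2/4$ times the number of unread bits. If the cost is at most $m/2$ on every member, the average mean squared error is therefore at least

$$b^2m/8\ge c_1\Gamma(x)/x^2.$$

Choose a constant $t\ge1$ with $c_1t^2>1$. For $\varepsilon\le1/t$, take $x=x_{t\varepsilon}\ge1$. An algorithm with RMS error at most $\varepsilon$ must then cost more than $m/2\ge c\,\Gamma(x_{t\varepsilon})$ on some member. Finally, (15) gives $x_\varepsilon\le t^2x_{t\varepsilon}$, and hence $\Gamma(x_{t\varepsilon})\ge t^{-2}N_M(\varepsilon)$. $\square$

**Randomization is necessary.** Suppose a deterministic algorithm makes at most $m/2$ queries on $M$. At least $m/4$ unread bits move $\Phi$ in the same direction. Switching them preserves the transcript and changes the value by at least $bm/4$. The error on one of the two models is thus $\Omega(\Gamma(x)/x)$, which exceeds the randomized error by a factor of order $\sqrt{\Gamma(x)}$.

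### C.2 PROOF OF COROLLARY 2

Proposition 6 gives cost $Cx^d$ and variance $Cx^{d-2}$. Taking $x$ to be a suitable multiple of $\varepsilon^{-2/(2-d)}$ proves the upper bound.

If $\sum_a\gamma(s,a)^d=1$ everywhere, then the values $w(s)^d$ sum to one over the frontier. By Lemma 8, $\Gamma(x)\asymp x^d$ for $x\ge1$. This gives the stated order of $N_M$.

Finally, put $d=\log K/\log(K/\alpha)$, so that $2d/(2-d)=p$. By concavity, every model satisfies $\sum_a\gamma(s,a)^d\le K(\alpha/K)^d=1$. Equality holds for $F_s(q)=(G/K)\sum_aq_a$, and also for entropy backups with zero rewards. Theorem 1(b) supplies the matching lower bounds. $\square$

## D DISCRETE STOCHASTIC MODELS

### D.1 PROOF OF THEOREM 3(a)

**Pilot errors.** Let $\xi$ be the maximum, over $s\in A$ and all $a$, of

$$|z_{s,a}-Q^\star(s,a)|,\qquad\sum_{s'\in A}|\widehat P-P|(s'\mid s,a),\qquad|\widehat\chi-\chi|^2(s,a).$$

Clipping ensures $\xi\le C$ and $\chi,\widehat\chi\le C$. Empirical means of bounded variables have $L^4$ error $O(m^{-1/2})$. Combine this with (7) and the inequality $|\sqrt u-\sqrt v|^2\le|u-v|$. Each of the three quantities then has $L^4$ norm at most $C|A|m^{-1/2}$, conditionally on $A$. Since $|A|\le k^2+1\le Cn^{1/20}$,

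$$\mathbb E[\xi^4\mid A]\le C|A|^5m^{-2}\le Cn^{-5/4}.\tag{21}$$

Steps 1–3 cost $O(n^{4/5})$.

**Accuracy.** Condition on Steps 1–3. Put $f=\widetilde V-V^\star$ on $A$ and $f=0$ elsewhere, so that $\|f\|\le G\xi$. We have

$$\mathbb E\overline Y_{s,a}=Q^\star(s,a)+\beta Pf(s,a),\qquad\nabla F_s(z_s)\cdot(Q_s^\star-z_s)=-f(s)+O(\xi^2).$$

The identity $\widehat\nu=\delta_{s_0}+\widehat\nu\widehat T$ and the bound $\|\widehat\nu\|_1\le1/(1-\alpha)$ show that the conditional bias of (12) is

$$f(s_0)-\widehat\nu\cdot f+\beta\sum\widehat\omega\,Pf+O(\xi^2)=\beta\sum\widehat\omega\,(P-\widehat P)f+O(\xi^2)=O(\xi^2).$$

A sample in Step 4 has standard deviation at most $\chi\le(\widehat\chi+\lambda)(1+\sqrt\xi/\lambda)$. The allocation therefore gives conditional variance at most $(1+\sqrt\xi/\lambda)^2/n$. By (21),

$$\mathbb E(\widehat V-V^\star(s_0))^2\le(1+Cn^{-1/16})/n.$$

Choose the least integer $n$ for which this is at most $\varepsilon^2$. Then $n=\varepsilon^{-2}(1+O(\varepsilon^{1/8}))$.

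**Cost.** Define $\overline\nu$ like $\nu$, but with the absolute values of the derivatives, and put $\zeta=\overline\nu(A^c)$. Then $|\nu|\le\overline\nu$ and

$$\beta\sum_{s,a}|\omega(s,a)|P(A^c\mid s,a)\le\zeta.\tag{22}$$

We have $\widehat\nu-\nu=(\widehat\nu-\nu)\widehat T+\nu(\widehat T-T)$. In the last term, entries inside $A\times A$ contribute at most $C\xi$ in $\ell_1$, and the remaining entries contribute at most $2\zeta$. The rows of $\widehat T$ have norm at most $\alpha$, so

$$\|\widehat\omega-\omega\|_1\le C(\xi+\zeta).$$

The triangle inequality for standard deviations gives $\chi\le\sigma+G\xi+C\sqrt{P(A^c\mid s,a)}$. With (22) and Cauchy–Schwarz, these estimates yield

$$\widehat\Sigma\le\Sigma_M+C(\sqrt\xi+\sqrt\zeta+\lambda).$$

A sample in Step 4 costs at most $1+C_0P(A^c\mid s,a)$. The conditional cost of that step is thus at most $n\widehat\Sigma^2+Cn(\xi+\zeta)+C|A|$. Since $\Sigma_M\le C$, the total cost is at most

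$$n\big(\Sigma_M^2+Cn^{-1/16}+C\sqrt{\mathbb E\zeta}\big).\tag{23}$$

**The unexplored mass.** Every state with $\overline\nu(s)>0$ is reached with positive probability by a finite uniform-action trajectory. Its probability of lying outside $A$ tends to zero. Dominated convergence gives $\mathbb E\zeta\to0$.

This convergence is uniform on $\mathcal B_\varepsilon(M)$. By contraction, $Q^\star$ changes by $O(\sqrt\varepsilon)$ on that set. Hence $\nu$ and $\overline\nu$ change by $O(\sqrt\varepsilon)$ in $\ell_1$, and $\sigma$ changes by $o(1)$ uniformly. In addition, the probability of each fixed possible trajectory stays bounded away from zero. Thus $\Sigma$ tends to $\Sigma_M$ and $\mathbb E\zeta$ tends to zero, both uniformly.

Now suppose there are at most $B$ successors per pair. There are at most $(KB)^j$ paths of length $j$. A path whose transition probabilities have product $u$ contributes at most $u$ to $\overline\nu$. If $j\le k$, each exploratory trajectory follows it with probability $uK^{-j}$. Its contribution to $\mathbb E\zeta$ is therefore at most $u\exp(-kuK^{-j})\le K^j/k$. For any $h\le k$,

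$$\mathbb E\zeta\le\frac{\alpha^{h+1}}{1-\alpha}+\frac{2(K^2B)^h}{k}.$$

Taking $h=\lfloor\log k/(2\log(K^2B))\rfloor$ gives $\mathbb E\zeta\le Cn^{-c}$. Substitution in (23) completes the proof. $\square$

### D.2 PROOF OF THEOREM 3(b)

We may assume $\Sigma_M>0$. Fix a nonempty finite set $E$ of pairs with $|\omega|\sigma>0$, and put $\Sigma_E=\sum_E|\omega|\sigma$. Constants in this proof may depend on $M$ and $E$.

Define $M_t$ by multiplying the observation law at each pair in $E$ by $1+t\phi_{s,a}$, where

$$\phi_{s,a}=\operatorname{sgn}(\omega(s,a))\,\frac{r+\beta V^\star(S')-Q^\star(s,a)}{\sigma(s,a)}.$$

These functions are bounded, centered, and have variance one. For $|t|\le t_0:=\varepsilon^{2/3}$ and small $\varepsilon$, we have $M_t\in\mathcal B_\varepsilon(M)$. Each query has Fisher information at most $1+o(1)$ about $t$.

By contraction, the changes $\delta Q$ and $\delta V$ are uniformly $O(|t|)$. Hence, uniformly in $s$ and $a$,

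$$\delta Q=t\operatorname{sgn}(\omega)\,\sigma\mathbf 1_E+\beta P\delta V+O(t^2),\qquad\delta V(s)=\nabla F_s(Q_s^\star)\cdot\delta Q_s+O(t^2).$$

Summing against $\nu$ gives $\delta V(s_0)=t\Sigma_E+O(t^2)$. Since $t_0^2=o(\varepsilon)$, an algorithm with RMS error $\varepsilon$ yields an estimator $\widehat t\in[-t_0,t_0]$ with RMS error at most $(1+o(1))\varepsilon/\Sigma_E$.

We apply the van Trees argument (Gill & Levit, 1995) to the stopped transcript. Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/(2t_0))$, whose Fisher information is $\pi^2/t_0^2$. Let $N$ be the number of queries; we may assume $\mathbb EN<\infty$. Let $S_j$ be the derivative in $t$ of the joint log density of $t$ and the first $\min\{N,j\}$ observations. The query scores are martingale differences, so

$$\mathbb ES_j^2\le\pi^2/t_0^2+(1+o(1))\mathbb EN.$$

Integration by parts gives $\mathbb E[(\widehat t\,\mathbf 1\{N\le j\}-t)S_j]=1$. Apply Cauchy–Schwarz and let $j\to\infty$ to obtain

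$$1\le(1+o(1))\frac{\varepsilon^2}{\Sigma_E^2}\big(\pi^2\varepsilon^{-4/3}+\mathbb EN\big).$$

Thus the average cost is at least $(\Sigma_E^2-o(1))\varepsilon^{-2}$. Since $\Sigma_E$ can be made arbitrarily close to $\Sigma_M$, the claim follows. $\square$

### D.3 PROOF OF THEOREM 3(c)

We adapt the total-variance argument of Azar et al. (2013). Put $H=1/(1-\beta)$ and write $V=V^\star$. For entropy backups, $\omega\ge0$, $\sum\omega=H$, and $|V|\le RH$. The variational formula for $F_\tau$ gives

$$V=\overline r-\iota+TV.$$

Here $\overline r$ is the mean reward under the optimal policy, and $\iota\ge0$ is $\tau$ times that policy's KL divergence from uniform. Summing against $\nu$ gives $\nu\cdot\iota\le2RH$. Hence $\nu\cdot|V-TV|\le3RH$.

By Jensen's inequality and $\nu T=\nu-\delta_{s_0}$,

$$\sum_{s,a}\omega\,\beta^2\operatorname{Var}(V(S')\mid s,a)\le\nu\cdot[T(V^2)-(TV)^2]\le\nu\cdot[V^2-(TV)^2]\le6R^2H^2.$$

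Therefore $\sum\omega\sigma^2\le2R^2H+12R^2H^2\le14R^2H^2$. Cauchy–Schwarz gives $\Sigma_M^2\le14R^2H^3$.

For sharpness, let every action at $s_0$ pay $R$ and return to $s_0$ with probability $\beta$. Otherwise it leads to an absorbing state with zero reward. Then

$$\Sigma_M^2=\frac{R^2\beta^3(1-\beta)}{(1-\beta^2)^4}\ge\frac{\beta^3}{16}R^2H^3.\qquad\square$$

### D.4 PROOF OF PROPOSITION 7

Let $H=1/(1-\beta)$ and $h=\lfloor H\rfloor\ge2$. Constants in this proof are absolute. Both root actions lead to one of $B$ disjoint deterministic binary trees of depth $h$, chosen uniformly. Each leaf is absorbing and pays a fixed unknown bit at every step. All other rewards are zero.

A tree's value is nondecreasing in its bits, and is zero if they all vanish. If any bit equals one, the inequality $F_\tau\ge\max-\tau\log2$ shows that its value is at least $(\beta^h-\tau\log2)H\ge1/4$.

Draw all bits independently, with mean either $2^{-h}$ or $(1+\Delta)2^{-h}$, where $\Delta\le1$. Under the monotone coupling, a given tree has no positive bit in the first case and at least one in the second with probability at least $c\Delta$. The mean root values therefore differ by at least $c\Delta$. Choose $\Delta=C\varepsilon$ so that this difference is at least $10\varepsilon$. Then take $B$ large enough that, under either prior, the root value is within $\varepsilon$ of its mean with probability at least $0.99$.

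Thresholding an estimator with RMS error $\varepsilon$ distinguishes the priors with both error probabilities below $1/4$. By Pinsker's inequality, the transcript laws have KL divergence at least $1/2$. Each query reveals at most one new bit, and each bit contributes at most $2\Delta^22^{-h}$ to that divergence. The expected number of queries under the first prior is thus at least $2^h/(4\Delta^2)\ge c\,2^H\varepsilon^{-2}$. $\square$
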